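# Edge Protection Against Worst-Case Attacks in Undirected Bilinear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edges of a bilinear network are usually selected for protection by minimizing an $\mathcal H_2$-norm, which describes random attacks and only bounds deliberate ones. We treat the deliberate attacker directly, for stable undirected networks with nonnegative weights. Two measures describe this attacker exactly: the smallest Euclidean amplitude that destabilizes the network, and the largest growth exponent per unit of attack energy. For each, we give a deterministic polynomial-time protection algorithm that never exceeds the budget. When degrees and local weight ratios are bounded, it is within a constant factor of optimal, whatever the size of the network, and no approximation scheme exists unless P = NP. With arbitrary nonnegative weights and $m$ vulnerable edges, the factors are $O(\log m)$ and $O(\log^2 m)$. For diagonally dominant networks with bounded degrees and weight ratios, we also identify the growth exponent, up to constants, with a weak-type $\mathcal H_2$-norm. The usual $\mathcal H_2$ bound overestimates it by at most a factor of order the logarithm of the condition number, and this order is attained.

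## I. Introduction

An adversary who can alter the couplings of a network has a power that additive disturbances lack: it can make a stable system unstable. A designer who can secure only some couplings needs to know how much damage the others permit, and which ones to secure.

De Oliveira, Siami and Sontag [1] posed this problem for bilinear dynamical networks. They measured damage by the $\mathcal H_2$-norm, proved that its square is supermodular in the attacked edges, and proposed greedy and relaxation-based selection rules. The norm describes attacks by independent white noises. Its use against a deliberate attacker rests on Redmann's bound [2], which controls the state by the $\mathcal H_2$-norm and an exponential of the attack energy. That bound is one-sided, and Section V shows that an $\mathcal H_2$-optimal protection can be worse than the best one by a factor proportional to the number of nodes.

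The worst-case question is difficult even before any edge is protected. The smallest destabilizing attack is a real stability radius with a sparsity pattern, for which local methods are available [3], [4]. For consensus networks, the margin of a single edge is determined by an effective resistance [5]. For a budget on the sum of the perturbations, scalable computation is left open in [6]. On the design side, edge deletion for reducing the spectral radius of one fixed matrix has algorithms with a polylogarithmic excess in the budget [7]. In our problem the attacker chooses the matrix after seeing the protection.

We assume that the network is stable and undirected, with nonnegative weights. Let $\Delta$ be the largest ratio between the decay rate of a node and the weight of a vulnerable edge at that node. On a graph with unit weights, maximum degree $d$ and leakage rates at most one, $\Delta\le d+1$. Our main result, Theorem 5, protects edges within the exact budget and loses a factor

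- $O(\log(2+\min\{\Delta,m\}))$ against an attacker of bounded amplitude, and
- the square of this factor against an attacker of bounded energy.

For bounded $\Delta$, neither factor depends on the size or conditioning of the network. The first is also an absolute constant, at any degree, when attacks of the critical amplitude can at most double an edge weight. We know of no earlier size-independent guarantee for this protection problem, or for evaluating this radius on all bounded-degree networks. Theorem 4 then gives a converse to the exponent in Redmann's bound for diagonally dominant networks.

Several ingredients are classical. We use Maz'ya's capacitary inequality [8], the truncation argument of Boccardo and Gallouët [9], and randomized rounding with alterations [10]. When only self-loops are attacked, our test on level sets of the Green function is a discrete relative of Carron's criterion for Sobolev inequalities [11]. The new step is a test that involves both ends of an edge and that needs to hold only around *unprotected* edges, counting only *lighter* edges. This form lets us round a linear program with constant loss and no excess cost.

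Section II fixes the model and recalls facts about capacities. Section III introduces the measures, states the test, and compares them with the $\mathcal H_2$-norm. Section IV solves the protection problem, Section V gives examples, and Section VI concludes. The test is proved in the Appendix.

## II. Preliminary Definitions

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\delta_i$ for the unit vectors, $E_{ij}=\delta_i\delta_j^\top$, and $\mathbf 1$ for the all-ones vector. Inequalities, maxima and minima of vectors are entrywise. For weights $\mu$ and a set $U$, let $\mu(U)=\sum_{e\in U}\mu_e$. The symbol $\log$ has base two, and $C,C_0,C_1$ are absolute constants. Algorithms receive rational data.

### B. Bilinear Networks Under Attack

**Assumption 1.** The drift matrix is $-A$, where $A\in\mathbb R^{n\times n}$ is symmetric positive definite and $w_{ij}:=-A_{ij}\ge0$ for $i\ne j$.

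This assumption holds throughout. The extreme eigenvalues of $A$ are $\lambda_{\min}$ and $\lambda_{\max}$.

The set $\mathcal E_v$ consists of $m$ distinct vulnerable edges, with loops allowed. An edge $e$ has ends $e^+,e^-$, labeled arbitrarily, and a strength $\sigma_e>0$. If $S\subseteq\mathcal E_v$ is left unprotected, the dynamics are those of [1]:

$$\dot x=\Big(-A+\sum_{e\in S}\eta_e(t)N_e\Big)x+Bv,\qquad N_e=\sigma_e(E_{e^+e^-}+E_{e^-e^+}).\tag{1}$$

The attack $\eta$ is any locally square-integrable signal, and $\Phi_\eta(t)$ is the transition matrix from time $0$.

For an edge that is not a loop, put $w_e=w_{e^+e^-}$. Maxima involving $w_e$ range over such edges, empty maxima are zero, and division by $w_e=0$ gives $\infty$. Define

$$\Delta=\max\Big\{1,\ \max_{e\in\mathcal E_v}\frac{\max(A_{e^+e^+},A_{e^-e^-})}{w_e}\Big\}.$$

### C. Capacities

Let $M$ be symmetric, with nonpositive off-diagonal entries and positive row sums. Then $M$ is positive definite, $G=M^{-1}$ is entrywise nonnegative, and

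$$\mathcal D(u,u'):=u^\top Mu'=\sum_{i<j}|M_{ij}|(u_i-u_j)(u'_i-u'_j)+\sum_i(M\mathbf 1)_iu_iu'_i.\tag{2}$$

Write $\mathcal D(u)=\mathcal D(u,u)$. Comparing terms in (2) gives

$$\mathcal D(|u|)\le\mathcal D(u),\qquad \mathcal D(\max(u,u'))\le\mathcal D(u)+\mathcal D(u').\tag{3}$$

The *capacity* of a node set $F$ is $\operatorname{cap}F=\min\{\mathcal D(u):u\ge1\text{ on }F\}$, and $\phi_F$ denotes the minimizer. The following facts are standard.

**Lemma 1.**

(a) $\phi_F=G\nu_F$ for a vector $\nu_F\ge0$ of total mass $\operatorname{cap}F$. Moreover, $\operatorname{cap}\{i\}=1/G_{ii}\le M_{ii}$ and $G_{ik}\le G_{ii}$.

(b) For $t>0$, the vectors $g_i^t=\min(G\delta_i,t\mathbf 1)$ satisfy $0\le\mathcal D(g_i^t,g_k^t)\le\min(G_{ik},t)$. Hence $\operatorname{cap}\{k:G_{ik}\ge t\}\le1/t$.

(c) For $u\ge0$, $\ \sum_{l\in\mathbb Z}4^l\operatorname{cap}\{u\ge2^l\}\le4\mathcal D(u)$.

*Proof.* (a) The first claim is the optimality condition, with complementary slackness. It gives $\phi_{\{i\}}=G\delta_i/G_{ii}$. This vector is at most one, since truncation at one does not increase (2). Testing with $\delta_i$ gives $\operatorname{cap}\{i\}\le M_{ii}$.

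(b) At each node, $g_i^t$ agrees with one of $G\delta_i$ and $t\mathbf 1$, and it lies below that vector elsewhere. Hence $Mg_i^t\ge0$, and

$$0\le(Mg_i^t)^\top g_k^t\le(Mg_i^t)^\top G\delta_k=\min(G_{ik},t).$$

For the capacity bound, test with $g_i^t/t$.

(c) The vectors $u^{(l)}=\min((u-2^{l-1})_+,2^{l-1})$ sum to $u$, and their pairwise products under (2) are nonnegative. Thus $\sum_l\mathcal D(u^{(l)})\le\mathcal D(u)$. Also, $\operatorname{cap}\{u\ge2^l\}\le4^{1-l}\mathcal D(u^{(l)})$. ∎

## III. Worst-Case Performance Measures and Their Properties

### A. The Stability Radius and the Energy Exponent

**Definition 1.** For a rate $s\ge0$, let $r_s(S)$ be the largest $\theta$ such that every attack with $\sup_t\|\eta(t)\|\le\theta$ satisfies $\|\Phi_\eta(t)\|\le\exp(st)$ for all $t\ge0$. The *stability radius* is $r(S)=r_0(S)$. The *energy exponent* $\gamma(S)$ is the least nonnegative number such that, for all $\eta$ and $t\ge0$,

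$$\|\Phi_\eta(t)\|\le\exp\Big(\gamma(S)\int_0^t\|\eta\|^2\Big).$$

**Proposition 2.** Let $q_S(z)=\sum_{e\in S}\sigma_e^2z_{e^+}^2z_{e^-}^2$. Then

$$\frac1{r_s(S)^2}=\max_{z\ne0}\frac{4q_S(z)}{(z^\top(A+sI)z)^2},\qquad\gamma(S)=\max_{z\ne0}\frac{q_S(z)}{\|z\|^2\,z^\top Az}=\max_{s>0}\frac s{r_s(S)^2}.\tag{4}$$

The last maximum is attained in $[\lambda_{\min},\lambda_{\max}]$.

*Proof.* Assume $S\ne\emptyset$. With $v=0$ and $z=x/\|x\|$,

$$\frac d{dt}\ln\|x\|=-z^\top Az+2\sum_{e\in S}\eta_e\sigma_ez_{e^+}z_{e^-}\le-z^\top Az+2\|\eta\|\sqrt{q_S(z)}.\tag{5}$$

Equality holds when $\eta_e$ is a nonnegative multiple of $\sigma_ez_{e^+}z_{e^-}$, with the same factor for all $e$. For that constant attack the system matrix is symmetric, so it has an eigenvalue at least the right side of (5). This proves the first formula.

The right side of (5) is at most $\|\eta\|^2q_S(z)/z^\top Az$, so $\gamma(S)$ is at most the middle expression in its formula. For a unit maximizer $z$, the choice $s=z^\top Az$ shows that this expression is at most $s/r_s(S)^2$. Finally, for every $s$, a constant attack of norm $r_s(S)$ produces growth at rate $s$. Hence $s/r_s(S)^2\le\gamma(S)$. ∎

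Thus attacks of amplitude below $r(S)$ leave the network exponentially stable, while every larger amplitude allows exponential growth. For every $E\ge0$, the largest amplification achievable with attack energy $E$ is exactly $\exp(\gamma(S)E)$. With node disturbances present,

$$\|x(t)\|\le\exp\big(\gamma(S)\|\eta\|_{L_2}^2\big)\Big(\|x(0)\|+\int_0^t\|Bv\|\Big).$$

By (4), $r_s(S)^{-2}$ is monotone and subadditive in $S$.

### B. A Box Test for the Radius

We rescale the nodes so that Section II-C applies. The matrix $A^{-1}$ is entrywise nonnegative, so $h=A^{-1}\mathbf 1$ is positive. Put

$$H=\operatorname{diag}(h),\qquad M^s=H(A+sI)H,\qquad G^s=(M^s)^{-1},\qquad\mu_e=(\sigma_eh_{e^+}h_{e^-})^2.$$

The row sums of $M^s$ are the positive numbers $h_i(1+sh_i)$. Substituting $z=Hu$ in (4) gives

$$\frac1{r_s(S)^2}=\max_{u\ne0}\frac{4\sum_{e\in S}\mu_eu_{e^+}^2u_{e^-}^2}{(u^\top M^su)^2}.\tag{6}$$

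Order the vulnerable edges by increasing $\mu_e$, breaking ties arbitrarily, and denote this order by $\preceq$.

**Definition 2.** For integers $a,b\ge0$, the *box* around $e$ is

$$\mathcal B^s_{ab}(e)=\big\{f\preceq e:\ G^s_{e^+f^+}\ge2^{-a}G^s_{e^+e^+},\ \ G^s_{e^-f^-}\ge2^{-b}G^s_{e^-e^-}\big\}.$$

Given a target radius $\theta_s>0$, set $\beta_s(e)=1/(\theta_s^2G^s_{e^+e^+}G^s_{e^-e^-})$.

Every box around $e$ contains $e$. For fixed $a,b,e$, **the boxes shrink as $s$ increases**. Indeed, let $\hat M^s$ and $\hat H$ be obtained by deleting row and column $i$. The vector $(G^s_{ik}/G^s_{ii})_{k\ne i}$ equals $(\hat M^s)^{-1}$ times a fixed nonnegative vector. The derivative of this inverse is $-(\hat M^s)^{-1}\hat H^2(\hat M^s)^{-1}$, which is entrywise nonpositive.

**Theorem 3.** Fix $s\ge0$, $\theta_s>0$ and $S\subseteq\mathcal E_v$.

(i) If $r_s(S)\ge\theta_s$, then $\mu(S\cap\mathcal B^s_{ab}(e))\le2^{a+b}\beta_s(e)$ for all $e\in\mathcal E_v$ and $a,b\ge0$.

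(ii) Conversely, suppose that

$$\mu(S\cap\mathcal B^s_{ab}(e))\le13\cdot2^{a+b}\beta_s(e)\qquad\text{for all }e\in S\text{ and }a,b\ge0.\tag{7}$$

Let $\kappa\ge1$ be such that either $|S|\le\kappa$, or $\theta_s\sigma_e\le\kappa w_e$ for every non-loop $e\in S$. Then $r_s(S)\ge\theta_s/(C_0\log(2\kappa))$.

The proof is in the Appendix.

### C. Comparison With the $\mathcal H_2$-Norm

On symmetric matrices, define $\mathcal L(X)=AX+XA$ and $\mathcal N(X)=\sum_{e\in S}N_eXN_e$. Let $\rho(S)$ be the spectral radius of $\mathcal L^{-1}\mathcal N$. For $B=I$, the $\mathcal H_2$-norm is finite exactly when $\rho(S)<1$, which is mean-square stability [12].

After rescaling the inputs, Redmann's bound controls the state by $\exp(g\|\eta\|_{L_2}^2)$, times a factor linear in the input norm, for every $g>\rho(S)/2$. So $\rho(S)/2$ is the exponent certified by the $\mathcal H_2$ approach.

Let $p_t(i,k)=(\exp(-At))_{ik}$ be the impulse response. Let $\zeta_k$ be the sum of $\sigma_e^2$ over the edges of $S$ at node $k$, with loops counted twice. Its weighted squared $L_2$-norm is $\int_0^\infty\sum_k\zeta_kp_t(i,k)^2dt$. The weak-type analogue, maximized over $i$, is

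$$W(S)=\max_i\ \sup_{\tau>0}\ \tau^2\int_0^\infty\zeta\big(\{k:p_t(i,k)\ge\tau\}\big)\,dt.$$

**Theorem 4.** Suppose that $A\mathbf 1\ge0$ and $\Delta<\infty$, and let $\chi=\lambda_{\max}/\lambda_{\min}$. For every $S$,

$$2^{-11}\gamma\le W\le10\Delta\gamma,\qquad2\gamma\le\rho\le(16+8\ln\chi)W.$$

In particular, $\gamma\le\rho/2\le40\Delta(2+\ln\chi)\gamma$.

*Proof. Upper bound on $W$.* Testing (4) with $\delta_{e^+}+\delta_{e^-}$ gives $\sigma_e^2\le4\Delta\gamma w_e$ for each non-loop $e\in S$. Formula (2) holds for $A$ with nonnegative coefficients, so

$$\sum_k\zeta_kz_k^4=2q_S(z)+\sum_{e\in S}\sigma_e^2(z_{e^+}+z_{e^-})^2(z_{e^+}-z_{e^-})^2\le10\Delta\gamma\,\|z\|^2z^\top Az.\tag{8}$$

Fix $i$ and $\tau$. The vector $p=p_t(i,\cdot)$ is nonnegative and has sum at most one. Hence $z=\min(p,\tau)$ satisfies $\|z\|^2\le\tau$. With $\Theta(y)=\int_0^y\min(y',\tau)\,dy'$,

$$\frac d{dt}\sum_k\Theta(p_k)=-z^\top Ap\le-z^\top Az.$$

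Therefore $\int_0^\infty z^\top Az\,dt\le\Theta(1)\le\tau$. Integrating (8) gives $\tau^4\int\zeta(\{p\ge\tau\})\,dt\le10\Delta\gamma\tau^2$.

*Lower bound on $W$.* Apply Lemma 1 to $M=A+sI$ with $s>0$, so that $G_{ik}=\int_0^\infty\exp(-st)p_t(i,k)\,dt$. For every node set $F$,

$$\sum_{k\in F}\zeta_kG_{ik}\le\int_0^\infty\min\Big(\frac{\zeta(F)}s,\frac W{\tau^2}\Big)d\tau=2\sqrt{W\zeta(F)/s}.$$

Sum over $i$ with weights $\nu_F$. Since $\phi_F\ge1$ on $F$, this yields $\zeta(F)\le4W(\operatorname{cap}F)^2/s$. By Lemma 1(c) and (3),

$$2q_S(z)\le\sum_k\zeta_kz_k^4\le\sum_l16^{l+1}\zeta(\{|z|\ge2^l\})\le\frac{2^{10}W}s\,\mathcal D(z)^2.$$

Thus $s/r_s^2\le2^{11}W$, and (4) applies.

*Bounds on $\rho$.* Both $\mathcal L$ and $\mathcal N$ are self-adjoint for the trace inner product, $\mathcal L$ is positive definite, and $\mathcal L^{-1}\mathcal N$ preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones,

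$$\rho=\max_{X\ne0}\frac{\langle X,\mathcal N(X)\rangle}{\langle X,\mathcal L(X)\rangle},\tag{9}$$

with a positive semidefinite maximizer. Taking $X=zz^\top$ gives $\rho\ge2\gamma$.

For positive semidefinite $X$,

$$\langle X,\mathcal N(X)\rangle=2\sum_{e\in S}\sigma_e^2\big(X_{e^+e^+}X_{e^-e^-}+X_{e^+e^-}^2\big)\le2\sum_k\zeta_k\langle E_{kk},X\rangle^2.$$

Put $\Gamma_{ik}=\langle E_{ii},\mathcal L^{-1}E_{kk}\rangle=\int_0^\infty p_t(i,k)^2dt$. Then $\rho/2$ is at most the spectral radius of $\Gamma\operatorname{diag}(\zeta)$, and hence at most its largest row sum. Splitting at the level $\epsilon=\chi^{-2}$,

$$\sum_k\Gamma_{ik}\zeta_k\le\int_\epsilon^1\frac{2W}\tau\,d\tau+\max_k\zeta_k\int_0^\infty\|\min(p,\epsilon)\|^2dt.$$

The first term is $4W\ln\chi$. For $t\le1/(2\lambda_{\max})$ we have $p_t(k,k)\ge1/2$, so $\zeta_k\le8W\lambda_{\max}$. Also,

$$\|\min(p,\epsilon)\|^2\le\min\big(\epsilon,\exp(-2\lambda_{\min}t)\big)\le\sqrt\epsilon\,\exp(-\lambda_{\min}t).$$

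The second term is therefore at most $8W$. ∎

## IV. Protection Strategy

### A. Problem Formulation and Main Result

Protecting edge $e$ costs $c_e\ge0$, and the budget is $\ell$, with $0\le\ell<c(\mathcal E_v)$. An unprotected set $S$ is *feasible* if $c(\mathcal E_v\setminus S)\le\ell$. Define

$$r^*=\max_{S\text{ feasible}}r(S),\qquad\gamma^*=\min_{S\text{ feasible}}\gamma(S).$$

No mean-square stability is required of any of these networks.

**Theorem 5.** Under Assumption 1, a deterministic polynomial-time algorithm finds feasible sets $S$ and $S'$ with

$$r(S)\ge\frac{r^*}{C\log(2+\kappa)},\qquad\gamma(S')\le C\log^2(2+\kappa')\,\gamma^*,$$

where

$$\kappa=\min\Big\{m,\ \Delta,\ \max_e\frac{r^*\sigma_e}{w_e}\Big\},\qquad\kappa'=\min\Big\{m,\ \Delta,\ \max_e\frac{\sigma_e^2}{\gamma^*w_e}\Big\}.$$

It also outputs a lower bound on $r(S)$ and an upper bound on $\gamma(S')$ that satisfy the same inequalities.

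With unit costs and $\ell=0$, the theorem evaluates both measures for a given network within these factors.

### B. A Linear Relaxation and Its Rounding

We prove a stronger statement, in which one protection serves any number of rates at no additional loss.

**Theorem 6.** Let $\mathcal R$ be a finite set of rational rates $s\ge0$, with targets $\theta_s>0$ whose squares are rational. Put

$$\kappa_s=\min\Big\{m,\ 2\Delta,\ \max_{e:\ \theta_s\sigma_e>2s}\frac{\theta_s\sigma_e}{w_e}\Big\}.$$

A deterministic polynomial-time algorithm either certifies that no feasible set has $r_s\ge\theta_s$ for all $s\in\mathcal R$, or returns a feasible $S$ with

$$r_s(S)\ge\frac{\theta_s}{C_1\log(2+\kappa_s)}\qquad\text{for all }s\in\mathcal R.$$

*Proof. Step 1: the relaxation.* Call $e$ *admissible* if $\mu_e\le\beta_s(e)$ for all $s\in\mathcal R$. Find $y\in[0,1]^{\mathcal E_v}$, supported on admissible edges, such that

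$$\sum_ec_ey_e\ge c(\mathcal E_v)-\ell,\qquad\sum_{f\in\mathcal B^s_{ab}(e)}\mu_fy_f\le2^{a+b}\beta_s(e)\tag{10}$$

for all admissible $e$, all $s\in\mathcal R$ and all $a,b\ge0$.

A box around an admissible edge has weight at most $m\mu_e\le m\beta_s(e)$. So the box constraints in (7) and (10) are automatic when $2^{a+b}\ge m$. We omit those pairs $(a,b)$ from now on, which leaves a linear program of polynomial size.

Suppose that a feasible set meets all targets. By Theorem 3(i), its edges are admissible and its indicator satisfies (10). Infeasibility of (10) is therefore the required certificate. Otherwise, fix a solution $y$.

*Step 2: rounding.* The set $S_0=\{e:y_e\ge1/2\}$ satisfies (7) for every $s\in\mathcal R$, and $c(S_0)\ge\sum_{e\in S_0}c_ey_e$. For $e\notin S_0$, let $Y_e$ be independent Bernoulli variables with means $2y_e$. Put $Y_e=0$ on $S_0$.

For an admissible $e$ and an integer $j\ge0$, let $\mathcal B_{abj}(e)$ be the union of the boxes $\mathcal B^s_{ab}(e)$ over those $s\in\mathcal R$ with

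$$2^j\mu_e\le\beta_s(e)<2^{j+1}\mu_e.\tag{11}$$

The boxes are nested, so this union is empty or equals one of them. Define

$$X_{abj}(e)=\frac1{2^{a+b+j}\mu_e}\sum_{f\in\mathcal B_{abj}(e)\setminus\{e\}}\mu_fY_f.$$

By (10) and (11), its mean is at most $4$. Each coefficient is at most $2^{-(a+b+j)}$, because $f\preceq e$. Its variance is thus at most $4\cdot2^{-(a+b+j)}$. Consequently,

$$P_e=\frac1{64}\sum_{a,b,j}\big(X_{abj}(e)-\mathbb EX_{abj}(e)\big)^2$$

has mean at most $1/2$. It is independent of $Y_e$. Summing over admissible edges, we find that

$$Z=\sum_ec_eY_e(1-P_e)\qquad\text{satisfies}\qquad\mathbb EZ\ge\sum_{e\notin S_0}c_ey_e.$$

The variable $Z$ is an explicit cubic polynomial in $Y$. Fix the coordinates of $Y$ one at a time, never decreasing its conditional expectation. This gives, in polynomial time, an outcome with $Z\ge\mathbb EZ$.

Let $S_1=\{e:Y_e=1,\ P_e<1\}$. Then $c(S_1)\ge Z$, so $S=S_0\cup S_1$ is feasible. For $e\in S_1$, every $X_{abj}(e)$ is at most $12$. Given $s$, choose $j$ as in (11). Then

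$$\mu(S_1\cap\mathcal B^s_{ab}(e))\le\mu_e+12\cdot2^{a+b+j}\mu_e\le13\cdot2^{a+b}\beta_s(e).$$

So $S_1$ also satisfies (7) for every $s\in\mathcal R$.

*Step 3: the radius.* Fix $s$, and let $T=\{e\in S:\theta_s\sigma_e\le2s\}$. The edges are distinct, so $q_T(z)\le(2s/\theta_s)^2\|z\|^4$. By (4), $r_s(T)^{-2}\le16\theta_s^{-2}$.

For a non-loop $e\in S\setminus T$, admissibility and Lemma 1(a) give

$$\theta_s\sigma_e\le\sqrt{(A_{e^+e^+}+s)(A_{e^-e^-}+s)}\le\max(A_{e^+e^+},A_{e^-e^-})+\theta_s\sigma_e/2.$$

Hence $\theta_s\sigma_e/w_e\le2\Delta$. Condition (7) passes to subsets, so Theorem 3(ii) applies to both $S_0\setminus T$ and $S_1\setminus T$ with parameter $\max(1,\kappa_s)$. Subadditivity of $r_s^{-2}$ completes the proof. ∎

### C. Proof of Theorem 5

For nonempty $S$, (4) gives

$$\frac{\lambda_{\min}}{2\max\sigma_e}\le r(S)\le\frac{\lambda_{\max}}{\min\sigma_e},\qquad\frac{\min\sigma_e^2}{4\lambda_{\max}}\le\gamma(S)\le\frac{\max\sigma_e^2}{\lambda_{\min}}.$$

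These ranges, and $[\lambda_{\min},\lambda_{\max}]$, are covered by computable grids of polynomially many powers of two.

For the radius, apply Theorem 6 with $\mathcal R=\{0\}$ and each grid value of $\theta_0$. Keep the largest value for which a set is returned. It is at least $r^*/2$.

For the exponent, take each grid value $g$ and apply Theorem 6 with $\theta_s^2=s/g$, where $\mathcal R$ is the grid of rates. By (4), the algorithm succeeds whenever $g\ge\gamma^*$. The smallest successful $g$ is thus at most $2\gamma^*$.

If $\theta_s\sigma_e>2s$, then $\theta_s\sigma_e<\theta_s^2\sigma_e^2/(2s)=\sigma_e^2/(2g)$. Since $r_s$ is nondecreasing in $s$, rounding the maximizing rate in (4) down to the grid loses at most a factor two. Therefore

$$\gamma(S')\le2C_1^2\,g\,\log^2\Big(2+\min\Big\{m,2\Delta,\max_e\frac{\sigma_e^2}{2gw_e}\Big\}\Big).$$

It remains to replace $\theta_0$ and $g$ inside the logarithms by $r^*/2$ and $2\gamma^*$. If the successful value is better than that reference value by a factor $t\ge1$, the logarithm is larger by a factor at most $1+\log t$. Since $(1+\log t)^2\le3t$, both stated bounds follow. ∎

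### D. A Limit on Approximation

**Proposition 7.** It is NP-hard to find a feasible set with $r\ge r^*/1.1$, or one with $\gamma\le1.3\gamma^*$. This holds with unit costs and strengths, maximum degree seven, and $\Delta=1000$.

*Proof.* Deciding whether $\ell$ edge deletions can make a graph triangle-free is NP-complete at maximum degree seven [13]. Make all edges vulnerable, and let $A$ be the identity minus $10^{-3}$ times the adjacency matrix. Its spectrum lies in $[0.993,1.007]$.

By the Motzkin–Straus theorem [14], $\max_{\|z\|=1}q_S(z)$ is at most $1/4$ if $S$ is triangle-free, and at least $1/3$ otherwise. In the first case (4) gives $r\ge0.993$ and $\gamma\le0.252$. In the second it gives $r\le0.873$ and $\gamma\ge0.331$. Either approximation must therefore return a triangle-free set whenever a feasible one exists. ∎

*Remark.* The sign condition in Assumption 1 matters. For any positive definite $A$ with unit-strength loops at all nodes, (4) reads $1/r=2\|A^{-1/2}\|_{2\to4}^2$. Under the Exponential Time Hypothesis, the $2\to4$ norm has no polynomial-time constant-factor approximation [15].

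## V. Examples

The first two examples show that neither factor in the last bound of Theorem 4 can be removed. The third concerns edge selection.

### A. The Path

Let $n=2k-1$, and let $A$ be tridiagonal with entries $-1,2,-1$. Attack one unit-strength loop at the middle node, so that $\Delta=1$ and $\chi=\Theta(n^2)$. With $z_0=z_{n+1}=0$,

$$2z_k^2\le\sum_{i=0}^n|z_{i+1}^2-z_i^2|\le2\|z\|\sqrt{z^\top Az}.$$

Hence $\gamma\le1$.

The eigenvalues of $A$ satisfy $\lambda_j\le(\pi j/2k)^2$. The squared middle entry of the $j$th unit eigenvector is $1/k$ for odd $j$ and zero otherwise. Thus

$$\rho=4\int_0^\infty p_t(k,k)^2dt\ge\frac{16}{\pi^2}\sum_{\substack{i,j\le n\\ i,j\text{ odd}}}\frac1{i^2+j^2}=\Omega(\log\chi).$$

### B. The Complete Graph

Let $A=2nI-\mathbf 1\mathbf 1^\top$ with $n\ge2$, and attack all non-loop edges with unit strength. Here $\chi=2$, $\Delta=2n-1$ and $\gamma\le1/(2n)$. Taking $X=I$ in (9) gives $\rho\ge(n-1)/(4n-2)\ge1/6$. Hence $\rho/\gamma\ge\Delta/6$.

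### C. A Clique and One Fragile Edge

Let the vulnerable edges form a clique on $n-2\ge3$ nodes together with one disjoint edge. Take unit strengths and costs, $\ell=1$ and $B=I$. Let $A$ be diagonal, equal to $d$ on the clique and to $1$ on the other two nodes.

Choose $2d$ strictly between the adjacency spectral radius of the clique with one edge removed and that of the full clique. Then $2d>n-4$. On diagonal matrices, $\mathcal N$ acts as the adjacency matrix of $S$. The $\mathcal H_2$-norm is therefore finite exactly when a clique edge is protected.

Every $\mathcal H_2$-optimal protection thus leaves the disjoint edge exposed, and has $r\le1$ and $\gamma\ge1/4$. Protecting that edge instead gives $r\ge d/\sqrt2$ and $\gamma\le1/(2d)$. The $\mathcal H_2$-optimal choice loses a factor at least $(n-4)/4$ in both measures.

## VI. Conclusions and Future Work

For stable undirected networks with nonnegative weights, edges can be selected directly against the worst attacker of bounded amplitude or energy. The selection respects the budget, and its loss is independent of network size when $\Delta$ is bounded. For diagonally dominant networks with bounded $\Delta$, the gap between deliberate and random attacks is controlled by the gap between the weak and ordinary $L_2$-norms of the impulse response.

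Our absolute constants are large and have not been optimized. We do not know whether the logarithmic dependence on $\Delta$ in Theorem 5 is necessary. Directed networks also remain open, since both Proposition 2 and the box test use symmetry.

## Appendix: Proof of Theorem 3

Fix $s$, and write $\theta=\theta_s$ and $G=G^s$. The form $\mathcal D$ and all capacities refer to $M^s$. For node sets $F,F'$, let $S[F,F']=\{e\in S:e^+\in F,\ e^-\in F'\}$, and define

$$K=\max_{F,F'\ne\emptyset}\frac{\mu(S[F,F'])}{\operatorname{cap}F\,\operatorname{cap}F'}.$$

The proof uses three lemmas.

**Lemma 8.** $K\le r_s(S)^{-2}\le576K$.

*Proof.* Put $u=\max(\phi_F/\sqrt{\operatorname{cap}F},\ \phi_{F'}/\sqrt{\operatorname{cap}F'})$. By (3), $\mathcal D(u)\le2$. Substituting $u$ in (6) gives the first inequality.

For the second, (3) lets us assume $u\ge0$. With $F_l=\{u\ge2^l\}$, we have $u_i^2\le3\sum_{l:\,i\in F_l}4^l$. By Lemma 1(c),

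$$\sum_{e\in S}\mu_eu_{e^+}^2u_{e^-}^2\le9\sum_{l,l'}4^{l+l'}\mu(S[F_l,F_{l'}])\le144K\,\mathcal D(u)^2.$$

Now apply (6). ∎

**Lemma 9.** Suppose that $K\ge\theta^{-2}$, $\kappa\ge1$, and $\theta\sigma_e\le\kappa w_e$ for all non-loops $e\in S$. Put $J=20\kappa^2$. Then every node set $F$ satisfies

$$\mu(\{e\in S:e^+\in F\})\le JK(\operatorname{cap}F)^2,$$

and the same holds with $e^-$ in place of $e^+$.

*Proof.* The set $F'=\{\phi_F\ge1/2\}$ has capacity at most $4\operatorname{cap}F$. Edges whose other end lies in $F'$ thus have weight at most $4K(\operatorname{cap}F)^2$.

Across each remaining edge, $\phi_F$ drops by more than $1/2$. These edges are not loops. By (2), their conductances $\tilde w_e=w_eh_{e^+}h_{e^-}$ sum to at most $4\operatorname{cap}F$. Since

$$\mu_e=(\sigma_e/w_e)^2\tilde w_e^2\le\kappa^2K\tilde w_e^2,$$

their weight is at most $16\kappa^2K(\operatorname{cap}F)^2$. ∎

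Choose $F,F'$ attaining $K$. Put $\alpha=\operatorname{cap}F$, $\alpha'=\operatorname{cap}F'$ and $U=S[F,F']$, so that $\mu(U)=K\alpha\alpha'$. The next lemma shows that large values of the Green function can be discarded.

**Lemma 10.** Suppose that $K\ge\theta^{-2}$ and that $\kappa$ is as in Theorem 3(ii). With $R=1600\kappa^4$,

$$\sum_{e\in U}\mu_e\,\mathcal D\big(\phi_F,g_{e^+}^{R/\alpha}\big)\,\mathcal D\big(\phi_{F'},g_{e^-}^{R/\alpha'}\big)\ge\frac{\mu(U)}2.\tag{12}$$

*Proof.* By Lemma 1(a), the first $\mathcal D$-factor equals $\sum_i\nu_F(i)\min(G_{ie^+},R/\alpha)$. It is nonnegative, and it is at least $1-\varepsilon_e$, where

$$\varepsilon_e=\sum_i\nu_F(i)\,(G_{ie^+}-R/\alpha)_+.$$

Define $\varepsilon'_e$ likewise for the second factor. The product of the two factors is nonnegative and at least $1-\varepsilon_e-\varepsilon'_e$.

*Case $|S|\le\kappa$.* Applying the definition of $K$ to singletons gives $\mu_e\le K/(G_{e^+e^+}G_{e^-e^-})$. The edges with $G_{e^+e^+}G_{e^-e^-}>2\kappa/(\alpha\alpha')$ therefore have total weight at most $\mu(U)/2$.

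For any other $e\in U$, monotonicity of capacity gives $G_{e^-e^-}\ge1/\alpha'$. Hence $G_{ie^+}\le G_{e^+e^+}\le2\kappa/\alpha$ for all $i$, and $\varepsilon_e=0$. In the same way $\varepsilon'_e=0$, which proves (12).

*Case $\theta\sigma_e\le\kappa w_e$.* Lemma 9 applied to $F'$ gives $K\alpha\alpha'\le JK\alpha'^2$, so $\alpha\le J\alpha'$. Applied to the level sets in Lemma 1(b), it gives, for each $i$,

$$\sum_{e\in U}\mu_e(G_{ie^+}-R/\alpha)_+\le\int_{R/\alpha}^\infty\frac{JK}{t^2}\,dt=\frac{JK\alpha}R.$$

Summing with weights $\nu_F$ and using $R=4J^2$, we obtain

$$\sum_{e\in U}\mu_e\varepsilon_e\le\frac{JK\alpha^2}R\le\frac{J^2\mu(U)}R=\frac{\mu(U)}4.$$

The same bound holds for $\varepsilon'$, and (12) follows. ∎

*Proof of Theorem 3.* (i) By Lemma 1(b), the two node sets that define $\mathcal B^s_{ab}(e)$ have capacities at most $2^a/G_{e^+e^+}$ and $2^b/G_{e^-e^-}$. Lemma 8 gives $K\le\theta^{-2}$, and the claim follows from the definition of $K$.

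(ii) If $K<\theta^{-2}$, Lemma 8 already gives the result. Assume $K\ge\theta^{-2}$.

For $e\in S$ and $t,t'>0$, condition (7) implies

$$\mu\big(\{f\in S:\ f\preceq e,\ G_{e^+f^+}\ge t,\ G_{e^-f^-}\ge t'\}\big)\le\frac{52}{\theta^2tt'}.\tag{13}$$

Indeed, the set is empty if $t>G_{e^+e^+}$ or $t'>G_{e^-e^-}$. Otherwise it lies in a box with $2^a\le2G_{e^+e^+}/t$ and $2^b\le2G_{e^-e^-}/t'$.

The left side of (12) is the inner product of $\phi_F\otimes\phi_{F'}$ with $\sum_{e\in U}\mu_e\,g_{e^+}^{R/\alpha}\otimes g_{e^-}^{R/\alpha'}$, for the form $\mathcal D\otimes\mathcal D$. The first vector has squared norm $\alpha\alpha'$. The Cauchy–Schwarz inequality and Lemma 1(b) give

$$\frac{\mu(U)^2}4\le\sum_{e,f\in U}\mu_e\mu_f\,\xi_{ef}\xi'_{ef},$$

where $\xi_{ef}=\min(\alpha G_{e^+f^+},R)$ and $\xi'_{ef}=\min(\alpha'G_{e^-f^-},R)$.

Pairs with $\min(\xi_{ef},\xi'_{ef})\le1/(8R)$ contribute at most $\mu(U)^2/8$. For the others, both numbers lie in $(1/(8R),R]$. This range is covered by $L=\lceil\log(8R^2)\rceil$ intervals of the form $(t,2t]$.

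Fix $e$ and two such intervals, $(t,2t]$ and $(t',2t']$. By (13), the corresponding edges $f\preceq e$ satisfy

$$\sum_f\mu_f\,\xi_{ef}\xi'_{ef}\le4tt'\cdot\frac{52\alpha\alpha'}{\theta^2tt'}=\frac{208\alpha\alpha'}{\theta^2}.$$

The double sum is symmetric in $e$ and $f$, so restricting it to $f\preceq e$ loses at most a factor two. Therefore

$$\frac{\mu(U)^2}8\le\frac{416L^2\alpha\alpha'}{\theta^2}\,\mu(U),$$

that is, $K\le3328L^2\theta^{-2}$. Since $L\le26\log(2\kappa)$, Lemma 8 gives $r_s(S)\ge\theta/(C_0\log(2\kappa))$. ∎
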